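# The best origin for circular Bernstein density estimation in the uniform norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bernstein polynomial density estimator for circular data requires the circle to be cut at some origin, and its variance is greatest at the cut. This paper asks how much uniform accuracy can be gained by choosing the cut after seeing the data. For $n$ independent observations from a positive, twice continuously differentiable, non-uniform density $f$, we show that the smallest uniform error over all orders and all origins is asymptotic in probability to $\Gamma(f)(n\log n)^{-1/3}$. The constant is identified through a sharp small deviation theorem for Poisson-weighted sums of Gaussian variables. The optimum is attained by a data-driven estimator that is continuous across the cut. The choice of origin therefore improves on the $n^{-1/3}$ barrier for a fixed origin, but no choice reaches the minimax rate $(\log n/n)^{2/5}$.

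## 1. Introduction

Wind directions, animal bearings and times of day are measured on a circle. A method designed for an interval can be applied to such data only after the circle has been cut, and the statistician is free to decide where.

Carnicero, Wiper and Ausín (2018) used this freedom to adapt the Bernstein estimator of Vitale (1975). They look for an origin at which the first and last weights agree, so that the fitted density is continuous, and break ties by a pseudo-likelihood. They close by asking whether convergence of this origin might yield a better rate. Klar, Milošević and Obradović (2024) select an origin for a circular distribution function estimator, where the choice affects the constant in the integrated risk.

On an interval, the estimator of order $k$ has bias of order $1/k$. Its standard deviation grows from order $k^{1/4}n^{-1/2}$ in the interior to $(k/n)^{1/2}$ at the end points, see Vitale (1975), Leblanc (2012) and Ouimet (2022). With a non-random order, its uniform error thus cannot be of smaller order than $n^{-1/3}$, whereas the minimax rate for twice differentiable densities is $(\log n/n)^{2/5}$ (Khasminskii, 1978). Uniform error bounds are given by Babu et al. (2002) and Lu (2015), and Bertin and Klutchnikoff (2011) prove related negative results for beta kernels. In all of this work the end points are given in advance.

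On the circle, the excess variance comes from the cells next to the cut, and there are about $k$ essentially different places to cut. Can the best of them remove the boundary effect?

We answer this for every positive, non-uniform density $f$ with two continuous derivatives. If $D_n(k,\nu)$ is the uniform error with order $k$ and origin $\nu$, then
$$(n\log n)^{1/3}\inf_{k,\nu}D_n(k,\nu)\to\Gamma(f)\in(0,\infty)$$
in probability, with $\Gamma(f)$ given in (4.4). The best cut gains exactly a factor of order $(\log n)^{1/3}$. The lower bound covers every rule for choosing $k$ and $\nu$, even one that knows $f$, and continuity across the cut costs nothing. We also obtain the exact error at larger orders, including the usual $k\asymp n^{2/5}$, where the best origins approach the points of lowest density.

The idea of setting a small ball probability against the number of available locations comes from the modulus of non-differentiability of Csörgő and Révész (1979). Cutting a varying band into nearly constant pieces goes back at least to Mogulskii (1974). Related small deviation results concern smooth stationary processes (Aurzada et al., 2009), weighted $L_2$ norms (Lifshits and Nazarov, 2018) and centred bands (Feldheim et al., 2021). Here the process is not stationary and the bias moves the band off centre, so we prove the result that we need.

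Section 2 sets out the estimator and its elementary properties. Section 3 treats the Gaussian process that describes the noise at the cut, and Section 4 uses it to find the best origin. An example follows in Section 5, and Section 6 lists some open questions.

## 2. Bernstein estimators and their origins

We measure angles in turns, so that the circle is $\mathbb T=\mathbb R/\mathbb Z$. Throughout, $\theta_1,\dots,\theta_n$ are independent with law $\mu$, whose density $f$ is positive, non-constant and twice continuously differentiable on $\mathbb T$. Their empirical measure is $\mu_n$. We write $L=\log n$, and $c,C$ denote positive constants that may change from line to line. "With high probability" means with probability tending to one.

For an order $k$ and an origin $\nu$, put $I_j=I_j(k,\nu)=(\nu+j/k,\nu+(j+1)/k]$ and $p_{k,j}(x)=\binom kjx^j(1-x)^{k-j}$. The estimator of $f(\nu+x)$ and its uniform error are
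$$\hat b_k^\nu(x)=k\sum_{j=0}^{k-1}\mu_n(I_j)\,p_{k-1,j}(x),\qquad D_n(k,\nu)=\max_{0\le x\le1}|\hat b_k^\nu(x)-f(\nu+x)|.$$
Replacing $\mu_n$ by $\mu$ defines $b_k^\nu$.

Let $d(\nu)=\mu_n(I_0)-\mu_n(I_{-1})$. We call $\nu$ *balanced* if $d(\nu)=0$, which means that $\hat b_k^\nu(0)=\hat b_k^\nu(1)$. Carnicero et al. (2018) show that $|d|\le1/n$ can be achieved, and then average the two end weights. For $k\ge3$, exact balance is possible.

**2.1. Lemma.** *Let $k\ge3$. Almost surely, whenever $\nu_1<\nu_2$ and $d(\nu_1)<0<d(\nu_2)$, there is a balanced origin between $\nu_1$ and $\nu_2$. In particular, balanced origins exist.*

*Proof.* The integer-valued function $nd$ jumps by $+1$ at each $\theta_i\pm1/k$ and by $-2$ at each $\theta_i$. These $3n$ points are almost surely distinct, so $nd$ cannot skip zero on its way up. It is periodic, non-constant and has integral zero, so it takes both signs. $\square$

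Thus, for $k\ge3$, their circular estimator is $\hat b_k^\nu$ at a balanced origin. Since a selected origin changes the distribution of the weights, we shall work with bounds that hold for all origins at once.

### 2.1. Bias and noise

Define
$$\beta_\nu(x)=\tfrac12\left[(1-2x)f'(\nu+x)+x(1-x)f''(\nu+x)\right],\qquad B(\nu)=\max_{0\le x\le1}|\beta_\nu(x)|.$$
The function $B$ is continuous and $B(\nu)\ge|f'(\nu)|/2$. It is positive, because $2\beta_\nu$ is the derivative of $x(1-x)f'(\nu+x)$. The expansion in the next lemma is classical.

**2.2. Lemma.** *Uniformly in $x$ and $\nu$, $b_k^\nu(x)-f(\nu+x)=\beta_\nu(x)/k+o(1/k)$. Moreover, $\max_x|b_k^\nu(x)-f(\nu+x)|\ge c/k$ for all $k\ge1$ and all $\nu$.*

*Proof.* We have $b_k^\nu(x)=Ef(\nu+V)$, where $kV$ is the sum of a Binomial$(k-1,x)$ variable and an independent uniform variable on $[0,1]$. The first, second and fourth moments of $V-x$ are $(1/2-x)/k$, $x(1-x)/k+O(k^{-2})$ and $O(k^{-2})$. Taylor's theorem gives the expansion, and hence the lower bound for large $k$.

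For each remaining $k$, by compactness it suffices to rule out $b_k^\nu=f(\nu+\cdot)$. In that case $F(x)=\int_0^x(f(\nu+y)-1)\,dy$ would satisfy $F(x)=\sum_jF(j/k)p_{k,j}(x)$. Since $F(0)=0$ and $p_{k,0}>0$ on $(0,1)$, this is impossible at a maximum of $|F|$ unless $F\equiv0$. $\square$

Bernstein's inequality, with a union bound over arcs having end points in $n^{-1}\mathbb Z$, shows that with high probability
$$|(\mu_n-\mu)(I)|\le C\left(\sqrt{|I|L/n}+L/n\right)\quad\text{for all arcs }I.\tag{2.1}$$

**2.3. Lemma.** *With high probability, for all $\nu$ and $x$,*
$$|\hat b_k^\nu(x)-b_k^\nu(x)|\le C\sqrt{kL/n}\,\min\{1,(kx(1-x))^{-1/4}\}\quad\text{for all }k\le n^{9/10},\tag{2.2}$$
*and $D_n(k,\nu)\ge n^{-0.32}$ for all $k>n^{9/10}$.*

*Proof.* The bound $C\sqrt{kL/n}$ follows from (2.1) applied to each $I_j$. Let $\alpha(y)=(\mu_n-\mu)((\nu,\nu+y])$, let $Z$ be Binomial$(k,x)$ and put $\sigma^2=kx(1-x)$. Then
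$$\int_0^x(\hat b_k^\nu-b_k^\nu)=E_Z\,\alpha(Z/k).$$
Differentiation gives
$$(\hat b_k^\nu-b_k^\nu)(x)=k\sigma^{-2}E_Z\left[(Z-kx)\{\alpha(Z/k)-\alpha(x)\}\right].$$
By (2.1), this is at most $C(\sqrt{kL/n}\,\sigma^{-1/2}+kL/(n\sigma))$ in modulus, which proves (2.2) when $\sigma\ge1$.

Now fix two disjoint closed arcs of length $n^{-2/5}$. By the central limit theorem, with high probability $|(\mu_n-\mu)(I)|\ge n^{-0.71}$ for both. Any $\nu$ lies outside one of them. For $k>n^{9/10}$, (2.1) gives
$$|E_Z\,\alpha(Z/k)-\alpha(x)|\le C(k^{-1/4}\sqrt{L/n}+L/n)\le n^{-0.72}.$$
The average of $\hat b_k^\nu-b_k^\nu$ over that arc therefore has modulus at least $n^{-0.31}/2$, while the bias is $O(1/k)$. $\square$

## 3. The noise at the cut

Let $\xi_0,\xi_1,\dots$ be independent standard normal variables and $w_j(\lambda)=e^{-\lambda}\lambda^j/j!$. At distance $\lambda/k$ from the cut, the standardized noise will turn out to be close to
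$$G(\lambda)=\sum_{j\ge0}\xi_jw_j(\lambda),\qquad\lambda\ge0.$$
We need the probability that $G$ stays in a narrow band $\varepsilon J_u$, where $J_u=[-1-u,1-u]$ and $|u|<1$. Note that $0$ is interior to $J_u$, so that $aJ_u$ increases with $a>0$.

We use three standard facts about centred Gaussian measures: Borell's concentration inequality, log-concavity (see Li and Shao, 2001, for both), and the positive correlation of symmetric convex sets (Royen, 2014). The following lemma is a routine consequence.

**3.1. Lemma.** *Let $X$ be a centred Gaussian process with $C^1$ paths and $\operatorname{Var}X+\operatorname{Var}X'\le\sigma_m^2$ on each interval $[m,m+1]$ of its domain. Then*
$$\Pr\Big(\sup_{[m,m+1]}|X|>a\Big)\le Ce^{-ca^2/\sigma_m^2},\qquad \Pr(\sup|X|\le a)\ge\exp\Big(-\sum_m\phi(a/\sigma_m)\Big),$$
*where $\phi(x)=Cx^{-1}e^{-cx^2}$ and the constants are absolute.*

*Proof.* The first bound is Borell's inequality, as $E\sup_{[m,m+1]}|X|\le2\sigma_m$. By positive correlation it suffices to prove the second on $[0,1]$ with $\sigma_0=1$. For large $a$ it follows from the first.

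For $a\asymp2^{-h}$ with $h\ge0$, require $|X(0)|\le ca$, and require the $2^i$ dyadic increments of level $i$ to be at most $ca2^{-|i-h|/2}$. Then $\sup|X|\le a$. Each increment has standard deviation at most $2^{-i}$, so by positive correlation minus the log-probability is at most
$$C\sum_{i\le h}2^i(1+h-i)+C\sum_{i>h}2^i\exp(-c2^{i-h})\le C2^h.\qquad\square$$

Let $W$ be white noise on $\mathbb R$ and take $\xi_j=\int_{\sqrt j}^{\sqrt{j+1}}\sqrt{2s}\,dW(s)$. Then
$$G(t^2)=\int K(t,s)\,dW(s),\qquad K(t,s)=\sqrt{2s}\;w_{\lfloor s^2\rfloor}(t^2)\ \text{ for }s\ge0,$$
with $K=0$ for $s<0$. Put $g(t)=e^{-2t^2}$ and $R(t,s)=\sqrt{\pi t}\,K(t,s)-g(t-s)$.

**3.2. Lemma.** *For all $s$,*
$$|K|+|\partial_tK|\le C(1+t)^{-1/2}e^{-|t-s|}\quad(t\ge0),\qquad |R|+|\partial_tR|\le Ct^{-1}e^{-|t-s|}\quad(t\ge1).$$

*Proof.* Let $s\ge0$, $j=\lfloor s^2\rfloor$ and $v=\sqrt j$, so that $|s-v|\le\min(1,1/s)$. Stirling's formula gives, for $j\ge1$,
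$$w_j(t^2)=\frac{1+O(1/j)}{\sqrt{2\pi}\,v}\,e^{-H},\qquad H=2v^2\log(v/t)-v^2+t^2\ge(v-t)^2,$$
and $w_0(t^2)=e^{-t^2}$. Also $\partial_tw_j(t^2)=2t^{-1}(v^2-t^2)w_j(t^2)$, which for $t\le1$ we write as $2t(w_{j-1}-w_j)(t^2)$ with $w_{-1}=0$. These formulae give the first bound, even with $e^{-2|t-s|}$. That stronger form gives the second bound when $|t-s|>t^{1/4}$ or $t$ is bounded.

In the remaining case, Taylor expansion gives
$$H=2(s-t)^2+O\big((1+|s-t|^3)/t\big),\qquad 2t^{-1}(v^2-t^2)=4(s-t)+O\big((1+|s-t|^2)/t\big).$$
Since $\partial_tg(t-s)=4(s-t)g(t-s)$, the second bound follows. $\square$

Thus $\sqrt{\pi t}\,G(t^2)$ is close to the stationary process $Y(t)=\int g(t-s)\,dW(s)$, whose covariance is $\frac{\sqrt\pi}2e^{-t^2}$. Define
$$q_u(a,\ell)=\Pr\{Y(t)\in aJ_u\text{ for }0\le t\le\ell\},\qquad\psi_u(a)=\liminf_{\ell\to\infty}\frac{-\log q_u(a,\ell)}\ell,$$
and
$$\Lambda(u)=\int_0^\infty\psi_u(\sqrt{\pi s})\,ds.\tag{3.1}$$

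The function $\psi_u$ is non-increasing. Lemma 3.1 gives $q_u(a,\ell)\ge\exp\{-(\ell+1)\phi(c(1-|u|)a)\}$, so $\Lambda(u)<\infty$. The covariance matrix of $Y(0),Y(2),Y(4),\dots$ has eigenvalues bounded below, by diagonal dominance. Hence $q_u(a,\ell)\le(Ca)^{\ell/2}$ for small $a$, and $\Lambda(u)>0$.

Write $G^\circ(\lambda)=G(\lambda)-\xi_0e^{-\lambda}$. Part (b) below prescribes the value of $\xi_0$, which will later let us balance the origin.

**3.3. Theorem.** *Let $|u|<1$. As $\varepsilon\downarrow0$,*

(a) $\log\Pr\{G(\lambda)\in\varepsilon J_u\text{ for }0\le\lambda\le\varepsilon^{-5}\}\le-(\Lambda(u)+o(1))\,\varepsilon^{-2}$;

(b) $\log\Pr\{G^\circ(\lambda)-u\varepsilon e^{-\lambda}\in\varepsilon J_u\text{ for all }\lambda\ge0\}\ge-(\Lambda(u)+o(1))\,\varepsilon^{-2}$.

*Consequently,*
$$-\varepsilon^2\log\Pr\Big\{\sup_{\lambda\ge0}|G(\lambda)+u\varepsilon|\le\varepsilon\Big\}\to\Lambda(u),\tag{3.2}$$
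*and $\Lambda$ is even, convex and continuous on $(-1,1)$, with minimum $\Lambda(0)>0$.*

*Proof.* Put $T=\varepsilon^{-2}$. Call an event negligible if its probability is $o(e^{-AT})$ for every $A$.

(a) Fix $\eta>0$ and $0<s_0<\dots<s_N$. Let
$$Y_i(t)=\int_{s_{i-1}T}^{s_iT}g(t-s)\,dW(s),\qquad H_i=[s_{i-1}T+\sqrt T,\;s_iT-\sqrt T].$$
The $Y_i$ are independent. On $H_i$, the differences between $\sqrt{\pi t}\,G(t^2)$, $Y(t)$ and $Y_i(t)$, and their derivatives, have variance $O(T^{-2})$ by Lemma 3.2. By Lemma 3.1, they exceed a given positive constant only on a negligible event.

The event in (a) forces $\sqrt{\pi t}\,G(t^2)\in\sqrt{\pi s_i}\,J_u$ on $H_i$. Passing to $Y_i$, using independence and passing back to $Y$, we bound its probability by
$$\prod_{i=1}^Nq_u\big((1+\eta)\sqrt{\pi s_i},\,|H_i|\big)$$
plus a negligible term. This product is at most
$$\exp\Big\{-T\sum_i(s_i-s_{i-1})\psi_u\big((1+\eta)\sqrt{\pi s_i}\big)+o(T)\Big\}.$$
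The sum can be made arbitrarily close to $(1+\eta)^{-2}\Lambda(u)$, which proves (a).

(b) We build the white noise from independent pieces. Fix a small $\eta>0$. Choose $s_0$ small and $s_N$ large, as specified below. Choose the intermediate points so that, with $a_i=\sqrt{\pi s_{i-1}}$,
$$\sum_i(s_i-s_{i-1})\psi_u(a_i)\le\Lambda(u)+\eta.$$
Finally, choose large lengths $\ell_i$, not depending on $T$, along the lower limit defining $\psi_u(a_i)$.

Fill $[s_{i-1}T,s_iT]$ with consecutive blocks $Q$ of length $\ell=\ell_i$, leaving a remainder shorter than $\ell_i$. For each block take a $C^1$ function $0\le\chi_Q\le1$ which vanishes outside $Q$, equals one on $Q$ except within $\ell^{3/4}$ of its ends, and has $|\chi_Q'|\le2\ell^{-3/4}$. With independent white noises $W_Q$ and $W_0$, we may take
$$dW=\sum_Q\chi_Q\,dW_Q+\chi_0\,dW_0,\qquad\chi_0^2=1-\sum_Q\chi_Q^2.$$
For large $T$ this gives $G^\circ=G_1+G_2$, where
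$$G_1(t^2)=\sum_Q\int K(t,s)\chi_Q(s)\,dW_Q(s),\qquad G_2(t^2)=\int_1^\infty K(t,s)\chi_0(s)\,dW_0(s).$$

First consider $G_1$. Put $Y_Q(t)=\int g(t-s)\,dW_Q(s)$ and
$$\Delta_Q(t)=\int g(t-s)\{\chi_Q(s)-\chi_Q(t)\}\,dW_Q(s).$$
The variances of $\Delta_Q(t)$ and $\Delta_Q'(t)$ are at most $C\ell^{-3/2}e^{-2\operatorname{dist}(t,Q)}$. Let $A_Q$ be the event that
$$Y_Q\in a_iJ_u\ \text{ on }Q,\qquad|\Delta_Q(t)|\le\eta a_1e^{-\operatorname{dist}(t,Q)/2}\ \text{ for all }t.$$
By Lemma 3.1, the second condition fails with probability at most $C\ell e^{-c\ell^{3/2}}$, where $c$ depends on $\eta a_1$. So $\ell_i$ can be chosen arbitrarily large with $\Pr(A_Q)\ge\exp\{-\ell_i(\psi_u(a_i)+\eta/s_N)\}$. By independence,
$$\Pr\Big(\bigcap_QA_Q\Big)\ge e^{-T(\Lambda(u)+2\eta)}.$$

We have the decomposition
$$\sqrt{\pi t}\,G_1(t^2)=\sum_Q\chi_Q(t)Y_Q(t)+\sum_Q\Delta_Q(t)+\sum_Q\int R(t,s)\chi_Q(s)\,dW_Q(s).$$
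On $\bigcap_QA_Q$, the first sum lies in $\sqrt{\pi t}\,\varepsilon J_u$, because it has at most one non-zero term and $0\in J_u$. The second is at most $C\eta a_1$ in modulus, with $C$ absolute. By Lemmas 3.1 and 3.2, outside a negligible event the third is at most $\eta a_1$ in modulus for all $t\ge s_0T/2$. For these $t$ we have $a_1\le\sqrt{2\pi t}\,\varepsilon$, so $G_1(t^2)$ is within $C\eta\varepsilon$ of $\varepsilon J_u$. For $t\le s_0T/2$, the variances of $G_1(t^2)$ and its derivative are $O(e^{-s_0T})$, so $|G_1(t^2)|\le\eta\varepsilon$ outside a negligible event.

Next consider $G_2$, which is independent of the $W_Q$. If $S$ is the support of $\chi_0$, Lemma 3.1 applies to $G_2(t^2)$ with $\sigma_m^2=C(1+m)^{-1}e^{-2\operatorname{dist}(m,S)}$. We split the sum $\sum_m\phi(\eta\varepsilon/\sigma_m)$ into three parts.

- The terms with $m\notin[s_0T,s_NT]$ contribute at most $T\int_{(0,s_0)\cup(s_N,\infty)}\phi(c\eta\sqrt s)\,ds+o(T)$. We choose $s_0$ and $s_N$ to make this integral at most $\eta$.
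- Within a block, the terms are bounded in terms of $\eta$ and $s_0$, and decay geometrically with the distance from $S$. A block thus contributes $O(\ell^{3/4})$, which is at most $\eta\ell/s_N$ for large $\ell$.
- The remainders contribute $O(1)$.

Hence $\Pr(\sup|G_2|\le\eta\varepsilon)\ge e^{-2\eta T-o(T)}$.

Altogether, with probability at least $e^{-T(\Lambda(u)+5\eta)}$ for large $T$, the value $G^\circ(t^2)$ is within $C\eta\varepsilon$ of $\varepsilon J_u$ for $t\ge s_0T/2$, and $|G^\circ(t^2)|\le2\eta\varepsilon$ for smaller $t$. Put $\varepsilon_1=(1+C'\eta)\varepsilon$, with $C'$ large and depending only on $u$. The term $-u\varepsilon_1e^{-t^2}$ is $o(\varepsilon)$ in the first range. In the second, it is at distance at least $(1-|u|)\varepsilon_1$ from the complement of $\varepsilon_1J_u$. So the event in (b) holds with $\varepsilon_1$ in place of $\varepsilon$. Letting $\eta\downarrow0$ proves (b).

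The event $|\xi_0+u\varepsilon|\le\varepsilon^2$ is independent of $G^\circ$ and has probability at least $c\varepsilon^2$. Together with the event in (b), it gives $G\in(1+o(1))\varepsilon J_u$ throughout. With (a), this proves (3.2). The probability in (3.2) is even in $u$ by symmetry and log-concave in $u$ by log-concavity of Gaussian measures. The properties of $\Lambda$ follow. $\square$

## 4. Choosing the origin

We now transfer Theorem 3.3 to the sample. Let $\mathcal K_n=[n^{1/4},n^{9/10}]$. For a white noise $W$ on $\mathbb T$ and real $k\in\mathcal K_n$, put $\xi_j=\xi_j(k,\nu)=\sqrt k\,W(I_j(k,\nu))$ and
$$G^+_{k,\nu}(\lambda)=\sum_{0\le j<L^6}\xi_jw_j(\lambda),\qquad G^-_{k,\nu}(\lambda)=\sum_{0\le j<L^6}\xi_{-1-j}w_j(\lambda).$$
For $\lambda\le L^5$ and $j\ge L^6$ we have $w_j(\lambda)\le w_j(L^5)$, and these bounds sum to at most $e^{-L^5}$. By Markov's inequality, for given $(k,\nu)$ the processes $G^\pm_{k,\nu}$ are within $1/n$ of two independent copies of $G$ on $[0,L^5]$, except with probability $O(ne^{-L^5})$.

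Write $x^+=\lambda/k$ and $x^-=1-\lambda/k$ for the points on either side of the cut.

**4.1. Lemma.** *For each $n$, the sample and $W$ can be constructed together so that the following hold with high probability. For all integers $k\in\mathcal K_n$, all $\nu$, all $|j|\le L^6+1$ and all $0\le\lambda\le L^5$,*
$$\left|\sqrt{nk/f(\nu)}\,(\mu_n-\mu)(I_j)-\xi_j\right|\le n^{-1/30},\tag{4.1}$$
$$\left|\sqrt{n/(kf(\nu))}\,(\hat b_k^\nu-b_k^\nu)(x^\pm)-G^\pm_{k,\nu}(\lambda)\right|\le2n^{-1/30}.\tag{4.2}$$
*For all real $k,k'\in\mathcal K_n$ and all $\nu,\nu'$ with $|k'/k-1|\le L^{-9}$ and $|\nu-\nu'|\le L^{-3}/k$,*
$$\sup_\lambda|G^\pm_{k,\nu}(\lambda)-G^\pm_{k',\nu'}(\lambda)|\le C/L.\tag{4.3}$$

*Proof.* Komlós, Major and Tusnády (1975) couple the uniform empirical process with a Brownian bridge to within $O_P(L/\sqrt n)$. After a change of time, this gives
$$\sqrt n\,(\mu_n-\mu)(I)=\int_I\sqrt f\,dW-\mu(I)\int_{\mathbb T}\sqrt f\,dW+O_P(L/\sqrt n)$$
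uniformly over arcs. Integration by parts gives $\int_{I_j}\sqrt f\,dW=\sqrt{f(\nu)}\,W(I_j)+O_P(L^6/k)$, uniformly in $k$, $\nu$ and $|j|\le L^6+1$. The error in (4.1) is therefore $O_P(L^6k^{-1/2}+L\sqrt{k/n})=O_P(Ln^{-1/20})$.

By Lévy's modulus of continuity, with high probability $|W(I)|\le C\sqrt{L(|I|+1/n)}$ for all arcs. Together with (2.1), this bounds all $|\xi_j|$ and all $\sqrt{nk}\,|(\mu_n-\mu)(I_j)|$ by $C\sqrt L$. The Binomial$(k-1,\lambda/k)$ and Poisson$(\lambda)$ laws differ by $O(L^{10}/k)$ in total variation, so (4.2) follows from (4.1). In (4.3), corresponding cell end points differ by $O(L^{-3}/k)$, so the same modulus shows that corresponding $\xi_j$ differ by $O(1/L)$. $\square$

### 4.1. Asymptotic properties

The next two lemmas show that an error level is achievable essentially when its probability at one cut exceeds $1/k$.

**4.2. Lemma.** *Fix $\eta\in(0,1)$. With high probability, for all integers $k\in\mathcal K_n$, all $\nu$ and all $r$ with $kr\ge(1+\eta)B(\nu)$,*
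$$D_n(k,\nu)\le r\quad\Longrightarrow\quad\frac{nr^2\log k}{k}\ge2(1-\eta)f(\nu)\,\Lambda\!\left(\frac{f'(\nu)}{2kr}\right).$$

*Proof.* Put $u=f'(\nu)/(2kr)$ and $\varepsilon=r\sqrt{n/(kf(\nu))}$, so that $|u|\le1/(1+\eta)$. By Lemma 2.2, and since $kr\ge c$, the bias at $x^\pm$ is $\pm ur+o(r)$ uniformly for $\lambda\le L^5$. If $D_n(k,\nu)\le r$, then (4.2) shows that both $G^+_{k,\nu}$ and $-G^-_{k,\nu}$ stay within $o(\varepsilon)+2n^{-1/30}$ of $\varepsilon J_u$ on $[0,L^5]$. If the conclusion fails, then also $\varepsilon^2<2(1-\eta)\Lambda(u)/\log k$.

Take a geometric grid of $O(L^{10})$ values $k'\in\mathcal K_n$ with ratio $1+L^{-9}$. For each $k'$, take $O(L^3k')$ origins $\nu'$ with spacing at most $L^{-3}/k'$. Take also a fixed, sufficiently fine, finite grid of values $u'$ in $[-1/(1+\eta),1/(1+\eta)]$.

By (4.3) and the continuity of $\Lambda$, a failure implies that, for some grid point, both $G^+_{k',\nu'}$ and $-G^-_{k',\nu'}$ stay in $\varepsilon'J_{u'}$ on $[0,L^5]$, where
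$$\varepsilon'^2=2(1-\eta/2)\Lambda(u')/\log k'.$$
Here we have used $\varepsilon'\asymp L^{-1/2}$, so that the errors $C/L$ and $n^{-1/30}$ are $o(\varepsilon')$. As $\varepsilon'^{-5}\le L^5$, Theorem 3.3(a), applied on each side of the cut, bounds the probability of this event by
$$\exp\left\{-\frac{(1+o(1))\log k'}{1-\eta/2}\right\}+O(ne^{-L^5})\le k'^{-1-\eta/2}.$$
The sum over the grid is $O(L^{13}n^{-\eta/8})$, which tends to zero. $\square$

**4.3. Lemma.** *Fix $\nu_0$. Let integers $k=k_n\in\mathcal K_n$ and numbers $r=r_n$ satisfy*
$$kr\to\tau\in(B(\nu_0),\infty],\qquad\frac{nr^2\log k}k\to\rho\in\big(2f(\nu_0)\Lambda(u),\infty\big),$$
*where $u=f'(\nu_0)/(2\tau)$. Then with high probability there is a balanced origin $\nu$ with $D_n(k,\nu)\le r$.*

*Proof.* Put $\varepsilon=r\sqrt{n/(kf(\nu_0))}\asymp L^{-1/2}$ and $h=L^{-3}$. Choose $\eta>0$ so small that $\varepsilon_1=(1-\eta)\varepsilon$ and $u_1=u/(1-\eta)$ satisfy $|u_1|<1$ and, for large $n$,
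$$2\Lambda(u_1)\varepsilon_1^{-2}\le(1-\eta)\log k.$$
Note that $u_1\varepsilon_1=u\varepsilon$.

Consider the candidates $\nu_i=\nu_0+3iL^6/k$ for $1\le i\le k/L^7$, all within $3/L$ of $\nu_0$. The standardized mean of $d(\nu)$ is
$$m(\nu)=\sqrt{nk/f(\nu)}\,\{\mu(I_0)-\mu(I_{-1})\}=\sqrt{n/k^3}\left\{f'(\nu)/\sqrt{f(\nu)}+O(1/k)\right\}.$$
Since $\sqrt{n/k^3}=\varepsilon\sqrt{f(\nu_0)}/(kr)$, we have $m_i:=m(\nu_i)=2u\varepsilon+o(\varepsilon)$ uniformly in $i$. Also $m(\nu)=m_i+O(1/k)$ for $|\nu-\nu_i|\le1/k$.

Fix $i$ and write $\xi_j=\xi_j(k,\nu_i)$. For $0\le s\le1$ let
$$X(s)=m_i+\xi_0(k,\nu_i+s/k)-\xi_{-1}(k,\nu_i+s/k).$$
Splitting $W$ on each cell into its total increment and a bridge gives
$$X(s)=X(0)+s(\xi_1-2\xi_0+\xi_{-1})+V(s),$$
where $V/\sqrt6$ is a Brownian bridge independent of all the $\xi_j$. Let $A_i$ be the event that

1. $|G^\pm_{k,\nu_i}(\lambda)\pm u\varepsilon|\le(1-\eta/2)\varepsilon$ for $0\le\lambda\le L^5$;
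2. $|\xi_0+m_i/2|\le\sqrt h/2$, $|\xi_{-1}-m_i/2|\le\sqrt h/2$ and $|\xi_1|\le L$;
3. $V(h/2)<-3\sqrt h$ and $V(h)>3\sqrt h$.

The third condition is independent of the others and has probability at least $c$. The conditions on $\xi_0$ and $\xi_{-1}$ have probability at least $ch$, and make both $\xi_0$ and $-\xi_{-1}$ equal to $-u\varepsilon+o(\varepsilon)$. The first condition then follows if the event in Theorem 3.3(b), with parameters $(\varepsilon_1,u_1)$, holds for both $G^+$ and $-G^-$. These two events involve only the other $\xi_j$. Allowing for truncation and for $|\xi_1|>L$, we get
$$\Pr(A_i)\ge ch\left(k^{-1+\eta-o(1)}-O(ne^{-L^5})-2e^{-L^2/2}\right)\ge k^{-1+\eta/2}.$$
The $A_i$ depend on $W$ over disjoint arcs, so they are independent. There are $\lfloor k/L^7\rfloor$ of them, and so at least one occurs with high probability.

On $A_i$ we have $|X(0)|\le\sqrt h$, and hence $X(h/2)<-\sqrt h$ and $X(h)>\sqrt h$. By (4.1), at $\nu=\nu_i+s/k$,
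$$\sqrt{nk/f(\nu)}\,d(\nu)=X(s)+O(n^{-1/30}).$$
Lemma 2.1 therefore supplies a balanced origin $\nu$ within $h/k$ of $\nu_i$.

It remains to bound the error at this origin. Within $L^5/k$ of the cut, the bias is $\pm ur+o(r)$, so condition 1, (4.2) and (4.3) bound the error by $(1-\eta/2+o(1))r$. Elsewhere, (2.2) bounds the noise by $C\sqrt{k/n}\,L^{-3/4}=o(r)$, and the bias is at most $(B(\nu_0)/\tau+o(1))r$. Both bounds are eventually below $r$. $\square$

We can now put the pieces together. Define $\Gamma(f)$ by
$$\Gamma(f)^3=6\inf_{\nu\in\mathbb T}\ \inf_{\tau>B(\nu)}\ \tau f(\nu)\,\Lambda\!\left(\frac{f'(\nu)}{2\tau}\right).\tag{4.4}$$
It is finite and positive, since
$$6\Lambda(0)\min_\nu f(\nu)B(\nu)\le\Gamma(f)^3\le6\Lambda(0)\min_{\nu:\,f'(\nu)=0}f(\nu)B(\nu).\tag{4.5}$$

**4.4. Theorem.** *Let $f$ be a positive, non-constant, twice continuously differentiable circular density. Then*
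$$(n\log n)^{1/3}\inf_{k\ge1}\ \inf_{\nu\in\mathbb T}D_n(k,\nu)\to\Gamma(f)$$
*in probability. The limit is unchanged if we restrict to $3\le k\le n$ and balanced origins.*

*Proof.* Let $r=\gamma(nL)^{-1/3}$ for a constant $\gamma>0$.

If $\gamma>\Gamma(f)$, choose $\nu_0$ and $\tau>B(\nu_0)$ with $6\tau f(\nu_0)\Lambda(f'(\nu_0)/(2\tau))<\gamma^3$. For $k=\lfloor\tau/r\rfloor$ we have $\log k\sim L/3$, so $nr^2(\log k)/k\to\gamma^3/(3\tau)$. Lemma 4.3 then gives a balanced origin with error at most $r$.

Now let $\gamma<\Gamma(f)$. Work on the events of Lemmas 2.3 and 4.2, and suppose that $D_n(k,\nu)\le r$ for some $k$ and $\nu$. Lemma 2.3 excludes $k>n^{9/10}$. For $k<n^{1/4}$, Lemma 2.2 and (2.2) give $D_n(k,\nu)\ge c/k-C\sqrt{kL/n}>r$. Thus $k\in\mathcal K_n$.

We next show that $kr\ge(1-o(1))B(\nu)$. If $k\ge n^{0.39}$, then $kr\to\infty$. Otherwise (2.2) makes the noise $o(1/k)$ on each compact subinterval of $(0,1)$, and the claim follows from Lemma 2.2 and the equicontinuity of the $\beta_\nu$.

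Hence Lemma 4.2 applies to $r'=(1+2\eta)r$. With $\tau=kr'>B(\nu)$, it gives
$$\frac{nr'^2\log k}{k}\ge2(1-\eta)f(\nu)\,\Lambda\!\left(\frac{f'(\nu)}{2\tau}\right).$$
The right side is bounded below, so $k\le C(nL)^{1/3}$ and $\log k\le(1/3+o(1))L$. Multiplying by $\tau$ and using (4.4), we obtain
$$(1+o(1))(1+2\eta)^3\gamma^3\ge(1-\eta)\Gamma(f)^3.$$
This is false for small $\eta$ and large $n$. $\square$

At larger orders the bias is negligible and the answer is simpler.

**4.5. Theorem.** *Let $f$ be as in Theorem 4.4, and let $k=k_n\le n^{9/10}$ be non-random with $k^3/(n\log n)\to\infty$. Then*
$$\sqrt{\frac{n\log k}k}\ \inf_\nu D_n(k,\nu)\to\sqrt{2\Lambda(0)\min f}$$
*in probability, whether the infimum is over all origins or over balanced ones. If $D_n(k,\hat\nu)/\inf_\nu D_n(k,\nu)\to1$ in probability, then $f(\hat\nu)\to\min f$ in probability.*

*Proof.* Take $r=\gamma\sqrt{k/(n\log k)}$, so that $kr\to\infty$. If $\gamma^2>2\Lambda(0)\min f$, apply Lemma 4.3 with $\tau=\infty$ at a minimum point of $f$. Conversely, by Lemma 4.2, with high probability every $\nu$ with $D_n(k,\nu)\le r$ satisfies $2(1-\eta)\Lambda(0)f(\nu)\le\gamma^2$. This gives both the lower bound and the last assertion. $\square$

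These optima can be reached without knowing $f$. Let $\tilde f(\theta)=\mu_n((\theta-\delta,\theta+\delta])/(2\delta)$ with $\delta=n^{-1/5}$.

**4.6. Corollary.** *Let $f$ be as in Theorem 4.4. Choose $3\le\hat k\le n$ and a balanced origin $\hat\nu$ to minimize $\sup_x|\hat b_k^\nu(x)-\tilde f(\nu+x)|$ to within $1/n$. Then $(n\log n)^{1/3}D_n(\hat k,\hat\nu)\to\Gamma(f)$ in probability. With $k$ as in Theorem 4.5, the same choice of $\hat\nu$ attains the limit given there.*

*Proof.* By (2.1) and Taylor's theorem, $\sup|\tilde f-f|=O_P(n^{-2/5}\sqrt L)=o_P((nL)^{-1/3})$. The selected error exceeds the infimum by at most $2\sup|\tilde f-f|+1/n$. $\square$

The pilot $\tilde f$ is itself asymptotically more accurate than the selected polynomial. Its role is to show that the limits above are attained by a statistic, and so describe the best that an estimator of the form $\hat b_k^\nu$ can do.

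For comparison, suppose that the origin is fixed and the order is non-random. If the error were $o_P(n^{-1/3})$, the bias argument in Theorem 4.4 would force $n^{1/3}\ll k\le n^{9/10}$. But $\hat b_k^\nu(0)=k\mu_n(I_0)$ then has asymptotically normal fluctuations of order $\sqrt{k/n}\gg n^{-1/3}$. The logarithmic gain is therefore unavailable in that setting.

## 5. Example

Consider the cardioid density $f(\theta)=1-a\cos2\pi\theta$ with $2/3\le a<1$. With $z=2\pi x-\pi$,
$$\beta_0(x)=\frac a2\left[2z\sin z-(\pi^2-z^2)\cos z\right].$$
For $|z|\le\pi/2$, the two terms in the bracket have opposite signs and modulus at most $\pi^2$. For $\pi/2\le|z|\le\pi$, each lies in $[0,\pi^2/2]$. Taking $z=0$ shows that $B(0)=\pi^2a/2$.

For any other origin, put $y=\cos2\pi\nu$. Evaluating $\beta_\nu$ at $1/2$ and at $0$ gives
$$B(\nu)\ge B(0)\max\left\{|y|,\tfrac2\pi\sqrt{1-y^2}\right\}.$$
If $y\ge1/2$, then $y(1-ay)\ge1-a$. If $y\le1/2$, the maximum above is at least $1/2$ and $1-ay\ge2(1-a)$. In both cases $f(\nu)B(\nu)\ge f(0)B(0)$. The bounds in (4.5) thus coincide, and
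$$\inf_{k,\nu}D_n(k,\nu)\sim\left(\frac{3\pi^2a(1-a)\Lambda(0)}{n\log n}\right)^{1/3}\quad\text{in probability}.$$

## 6. Conclusions

For positive, non-uniform densities with two continuous derivatives, we have found the exact uniform error of the Bernstein estimator at its best order and origin. Moving the cut can flatten the noise in about $\log^2n$ cells on either side of it. This improves the rate by $(\log n)^{1/3}$ but leaves its polynomial order unchanged.

Several questions remain. Firstly, $\Lambda$ is characterized by (3.1) and (3.2), but we have no closed form or numerical value for it. Secondly, our lower bound applies to the pseudo-likelihood origin of Carnicero et al. (2018), but we do not know whether that rule obtains any of the logarithmic gain. Finally, on a torus the cuts meet in corners where the variance is larger still, and the corresponding problem would need a small deviation theorem with several parameters.
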